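\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Lazy Restless Bandits with Arbitrary Feedback: An Exact Condition for Threshold Policies and Indexability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work concerns restless bandits with two hidden states, in which a played arm returns a signal that may depend on all its state transitions during a session. For ACK/NACK feedback, Kaza, Meshram, Mehta and Merchant obtained threshold policies under weak correlation or strong discounting, and indexability for discount factors below $1/3$. They conjectured that these restrictions are unnecessary.

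We show that the question is decided by the transition matrix $Q$ of the idle arm. Threshold optimality and indexability hold for every feedback law, every transition law under play and every discount factor if and only if $\det Q\ge0$. The belief updates that follow a play need not preserve the order of beliefs. When $\det Q\ge0$, the Whittle index is continuous and strictly monotone, and is obtained from a geometrically convergent series. The conjecture turns out to be true for every even number of transitions per session and false for every odd number. For the odd case we give a sufficient condition that contains the earlier ones.
\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}
A transmitter that chooses among fading links rarely learns their states. It commits to one link for a session of several slots and then receives a short report, such as an acknowledgement or a count of lost packets. All the links keep changing in the meantime. The next choice therefore rests on beliefs, and it affects both the reward and the information available later.

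\subsection{Restless multi-armed bandits and the Whittle index}
Such a problem is a restless multi-armed bandit with one arm for each link. Whittle \cite{Whittle} proposed to study each arm alone, paying it a subsidy whenever it is idle. The arm is \emph{indexable} if the set of beliefs at which idling is optimal grows with the subsidy. The subsidy at which a belief enters this set is its index, and the arm of largest index is played. One also hopes for a \emph{threshold} policy, which plays a single arm exactly when it is sufficiently likely to be good. Neither property is automatic.

\subsection{Feedback that reverses the order of beliefs}
Structural arguments usually assume that a more optimistic prior leads to a more optimistic posterior. This fails for negatively correlated channels. With cumulative feedback it also fails for positively correlated ones. Suppose that a session has two slots and succeeds only if both are good. After a failure, a transmitter that was sure of the first slot concludes that the second was bad. A pessimistic transmitter blames the first slot, and ends up more hopeful about the next session. We want a theory that allows such reversals.

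\section{Literature Overview and Contributions}
Let $\beta$ be the discount factor and $\lambda$ the second eigenvalue of the channel's transition matrix. Liu and Zhao \cite{LZ} proved indexability when a play reveals the state. Meshram, Manjunath and Gopalan \cite{MMG} allowed noisy binary signals and action-dependent transitions. They obtained threshold policies for weakly correlated arms, and indexability when also $\beta<1/3$. Their Conjecture~1 asserts threshold optimality in general.

Our starting point is the lazy restless bandit (LRB) of Kaza, Meshram, Mehta and Merchant \cite{Kaza}, with $K$ transitions per session. Their Theorem~1 gives a threshold policy if $0<|\lambda|<b/5$ or $\beta<b/5$, where $b\le1$ depends on the arm, or if $K$ is so large that the idle update is treated as constant. Their Theorem~2 adds indexability for $\beta<1/3$. They expect threshold optimality, and conjecture indexability, for all parameters.

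Later progress concerns $K=1$ and one-sided errors, where an ACK certifies the good state. With error probability $\epsilon$, Liu, Weber and Zhang \cite{LWZ} proved threshold optimality for $-1/(5-2\epsilon)\le\beta\lambda\le1/(3-\epsilon)$, and indexability for $\beta\le1/2$. Ni\~no-Mora \cite{NM26} treated $\lambda>0$ by partial conservation laws. He verified the required conditions in several threshold regimes and tested them numerically in the remaining one.

Classical monotonicity results for partially observed problems assume totally positive kernels \cite{Kri}, which excludes reversals. Threshold theorems have also been proved for Kalman-filter bandits \cite{DS} and for two-site moving-target search \cite{Li}. In these two problems the information state moves deterministically as long as the process continues.

Some ingredients of our proof are borrowed. Fixing the threshold first and solving for the subsidy is the viewpoint of \cite{NM20,DS}. Nonnegative matrices do not expand log-odds distances, which is a case of Birkhoff's theorem \cite{Bir}. Our series over preimages of the threshold was suggested by kneading theory \cite{MT}. The functional in Lemma~\ref{l:psi} is a majorization test in the manner of \cite{HLP}. We prove what we use of these ideas.

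\subsection{Contributions}
\begin{enumerate}
\item We prove threshold optimality and indexability for every $\beta\in(0,1)$, assuming only that the idle matrix has nonnegative determinant (Theorem~\ref{t:main}). The joint law of the signal and the next state under play is arbitrary.
\item We show that this condition is exact. For every idle matrix with negative determinant, both properties fail for some feedback law and discount factor (Theorem~\ref{t:neg}).
\item We settle the conjecture of \cite{Kaza} for each $K$: it holds if and only if $K$ is even (Corollary~\ref{c:iff}). For odd $K$, both properties hold if $\lambda\ge0$ or $\beta|\lambda|(1+\beta|\lambda|^K)<1$ (Theorems~\ref{t:main} and~\ref{t:odd}).
\item We give a formula for the Whittle index of every arm covered by Theorem~\ref{t:main} (Proposition~\ref{p:index}).
\end{enumerate}

Section~\ref{s:model} sets up the model and Section~\ref{s:single} contains the structural results. The index is calculated in Section~\ref{s:index}, and Section~\ref{s:end} concludes. Every proof that is only sketched in the text is given in full in the Appendix.

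\section{Model Description and Preliminaries}\label{s:model}
An arm starts each session in a hidden state $0$ (bad) or $1$ (good). If it is played in state $i$, it earns an unobserved reward with mean $R_i$, where $R_0<R_1$. It also returns a signal $z$ from a finite set. The \emph{feedback kernel} is
\[
M_z(i,j)=\Pr(\text{signal }z,\ \text{next state }j\mid\text{state }i,\ \text{play}).
\]
The $M_z$ are arbitrary nonnegative $2\times2$ matrices whose sum $\bar M$ is stochastic. An idle arm returns no signal and moves according to a stochastic matrix $Q$. We put
\[
\mu=\det Q=Q(0,0)-Q(1,0).
\]
The belief $\pi$ is the conditional probability of state $0$.

Two instances are of particular interest. Let $P=(p_{ij})$ be the one-slot transition matrix, so that $\lambda=\det P=p_{00}-p_{10}$.

\emph{The LRB of \cite{Kaza}.} An ACK has probability $\rho_i$ in state $i$, with $\rho_0<\rho_1$. The belief updates of that paper correspond to
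\begin{equation}\label{e:lrb}
M_z=\Lambda_zP,\qquad Q=P^K,\qquad \mu=\lambda^K,
\end{equation}
where $\Lambda_1=\mathrm{diag}(\rho_0,\rho_1)$ and $\Lambda_0=I-\Lambda_1$. We reserve the name LRB for \eqref{e:lrb}.

\emph{Path-dependent feedback.} The channel makes $K$ transitions under either action, and $z$ is any random function of its path. Then $\bar M=Q=P^K$. In the two-slot example of the Introduction, the failure matrix is $(P-\Lambda P\Lambda)P$ with $\Lambda=\mathrm{diag}(0,1)$. Its determinant is $-p_{01}p_{10}\lambda$, which is negative for an irreducible, positively correlated channel.

\section{Single-armed Lazy Restless Bandit}\label{s:single}
Let $\eta$ be the subsidy for idling, and subtract $\eta/(1-\beta)$ from all values. Idling then earns nothing, and playing has the reward vector
\[
r=r(\eta)=(R_0-\eta,\ R_1-\eta)^T .
\]
We identify $\pi$ with the row vector $(\pi,1-\pi)$, and extend functions of the belief to $u=(u_0,u_1)\in\R_+^2$ by homogeneity of degree one. The dynamic program becomes
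\begin{equation}\label{e:dp}
\begin{aligned}
V_S(u)&=ur+\beta\sum_zV(uM_z),\\
V_{NS}(u)&=\beta V(uQ),\qquad V=\max\{V_S,V_{NS}\}.
\end{aligned}
\end{equation}
By contraction, it has a unique continuous homogeneous solution for every $r\in\R^2$. We write $D=V_S-V_{NS}$, $e_0=(1,0)$ and $e_1=(0,1)$.

\begin{lemma}\label{l:basic}
\begin{enumerate}
\item $V$, $V_S$ and $V_{NS}$ are convex and Lipschitz in $u$, and jointly continuous in $u,r,Q$ and the $M_z$. Also $V\ge0$.
\item $D$ is positive at all beliefs if $-\eta$ is large, and negative at all beliefs if $\eta$ is large.
\item If $D$ takes both signs, then $D(e_0)D(e_1)<0$.
\end{enumerate}
\end{lemma}
\textit{Sketch of proof:} Parts 1) and 2) are standard. For 3), an action that is optimal at both extreme beliefs is optimal everywhere. See Appendix~\ref{a:basic}.

We shall follow the kinks of $V$ on the log-odds axis $t=\log(u_1/u_0)$, on which larger values are better. Put
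\begin{gather*}
u(t)=(e^{-t/2},e^{t/2}),\\
k_s(u)=-\min\{u_0e^{s/2},u_1e^{-s/2}\},\qquad G_\nu=\int k_s\,\nu(ds).
\end{gather*}
A function $F(u)=u\alpha+G_\nu(u)$, with $\alpha\in\R^2$ and $\nu$ a finite signed measure, is said to have \emph{curvature} $\nu$. Since $k_s(u(t))=-e^{-|t-s|/2}$, the function $f(t)=F(u(t))$ satisfies
\begin{equation}\label{e:ode}
f''-f/4=\nu
\end{equation}
in the sense of distributions. In particular, $F$ is linear in $u$ over an open interval of $t$ exactly when $\nu$ vanishes there.

Every convex Lipschitz homogeneous $F$ has a curvature $\nu\ge0$. Indeed, as a function of $\pi$ it equals its chord minus $\int\min\{\pi(1-p),(1-\pi)p\}F''(dp)$. Hence $2\cosh(s/2)\nu(ds)$ is the image of the finite measure $F''$ under $s=\log((1-p)/p)$.

For a nonsingular matrix $M\ge0$, let $\gamma_M(t)$ be the log-odds of $u(t)M$. For any $M\ge0$, let $c(M)$ be the geometric mean of its two row sums.

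\begin{lemma}\label{l:pull}
Let $F$ have curvature $\nu$ and let $M\ge0$. Then $F(uM)$ has a curvature $M^\#\nu$, which is zero if $M$ is singular. Otherwise $\gamma_M$ is strictly monotone and $1$-Lipschitz, and
\[
M^\#\nu(J)=\int_{\gamma_M(J)}\omega_M\,d\nu
\]
for Borel sets $J$, where $\omega_M$ depends only on $M$ and $0\le\omega_M\le c(M)$.
\end{lemma}
\textit{Sketch of proof:} Composition with $M$ either removes a kink, or moves and rescales it. See Appendix~\ref{a:pull}.

Define the positive operators
\[
\cA=\beta\sum_zM_z^\#,\qquad \cB=\beta Q^\#.
\]
They take the curvature of $V$ to those of $V_S$ and $V_{NS}$. Write $c_z=c(M_z)$, $\gamma_z=\gamma_{M_z}$ and $\gamma=\gamma_Q$. We have $c(Q)=1$, and $\sum_zc_z\le1$ by the Cauchy--Schwarz inequality. For $\nu\ge0$ it follows that
\begin{equation}\label{e:dom}
\cA\nu(J)\le\beta\sum_zc_z\,\nu(\gamma_zJ),\qquad
\cB\nu(J)\le\beta\nu(\gamma J),
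\end{equation}
where singular matrices contribute nothing. The weights $c_z$ depend neither on the belief nor on the orientation of $\gamma_z$. This is the reason for the normalization $u(t)$.

For a candidate threshold $\theta\in\R$, put
\[
L_\theta\nu=1_{(-\infty,\theta)}\,\cB\nu+1_{(\theta,\infty)}\,\cA\nu .
\]
We call $\theta$ a \emph{weak threshold} for $\eta$ if $(t-\theta)D(u(t),\eta)\ge0$ for all $t$. It is a \emph{strict threshold} if the inequality is strict for $t\ne\theta$. At a weak threshold, $V=V_{NS}$ to the left of $\theta$ and $V=V_S$ to the right. So the curvature of $V$ satisfies
\begin{equation}\label{e:fix}
\nu=\sigma\delta_\theta+L_\theta\nu,\qquad\sigma=\nu\{\theta\}.
\end{equation}
Our plan is to solve \eqref{e:fix} first and to recover the subsidy afterwards.

\subsection{Nonnegatively correlated idle arm}
Below, $\|\nu\|$ denotes total variation.

\begin{lemma}\label{l:mass}
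Let $\mu\ge0$. If a finite measure $\nu\ge0$ satisfies $\nu\le\sigma\delta_\theta+L_\theta\nu$, then $\|\nu\|\le\sigma(1-\beta)^{-3}$. Consequently
\begin{equation}\label{e:series}
\nu^\theta=\sum_{k\ge0}L_\theta^k\delta_\theta
\end{equation}
has mass at most $(1-\beta)^{-3}$, and $\nu=L_\theta\nu$ has no nonzero finite signed solution.
\end{lemma}
\textit{Sketch of proof:} If idling moves $\theta$ to the right, then $[\theta,\gamma(\theta))$ is the heaviest half-open interval of its length, and its mass is at most $\sigma/(1-\beta)$. Otherwise there is no mass to the left of $\theta$. See Appendix~\ref{a:mass}.

The next lemma takes the place of order preservation. For $w>0$, $c\ge0$ and a finite measure $\nu\ge0$, put
\[
\Psi_{w,c}(\nu)=\int_\R\big(\nu[y,y+w)-c\big)^+dy .
\]

\begin{lemma}\label{l:psi}
For every feedback kernel, $\Psi_{w,c}(\cA\nu)\le\beta\Psi_{w,c}(\nu)$.
\end{lemma}
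\textit{Sketch of proof:} $\Psi_{w,c}$ is convex and invariant under reflections, and it does not increase when mass is spread apart. See Appendix~\ref{a:psi}.

\begin{lemma}\label{l:verify}
If $\mu\ge0$, every $\theta\in\R$ is a strict threshold for some subsidy.
\end{lemma}
\textit{Sketch of proof:} We build a function with curvature $\nu^\theta$ that satisfies the idle equation to the left of $\theta$ and the play equation to the right. The heaviest interval of Lemma~\ref{l:mass} gives the Bellman inequality on the right. Lemma~\ref{l:psi} gives it on the left. See Appendix~\ref{a:verify}.

\subsection{Threshold policy and Indexability}
\begin{definition}
An arm is \emph{strictly threshold-indexable} if there is a continuous, strictly decreasing $W:[0,1]\to\R$ such that
\[
\operatorname{sign}D(\pi,\eta)=\operatorname{sign}(W(\pi)-\eta)\quad\text{for all }\pi,\eta .
\]
\end{definition}
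For such an arm, the optimal policy is of threshold type at every subsidy, and it is unique except at one belief at most. The idle set $\{\pi:W(\pi)\le\eta\}$ increases from $\emptyset$ to $[0,1]$. So the arm is indexable, with Whittle index $W$.

\begin{lemma}\label{l:top}
Suppose that, for every $\theta\in\R$,
\begin{enumerate}
\item $\theta$ is a strict threshold for some subsidy, and
\item $\nu=L_\theta\nu$ has no nonzero signed solution with $\int\cosh(s/2)|\nu|(ds)<\infty$.
\end{enumerate}
Then the arm is strictly threshold-indexable.
\end{lemma}
\textit{Sketch of proof:} By \eqref{e:fix} and 2), two subsidies cannot share a threshold. The subsidy is then a continuous injective function of $\theta$, and hence monotone. See Appendix~\ref{a:top}.

\begin{theorem}\label{t:main}
If $\det Q\ge0$, the arm is strictly threshold-indexable for every feedback kernel, all $R_0<R_1$ and every $\beta\in(0,1)$.
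\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{l:verify} and~\ref{l:mass} give the two hypotheses of Lemma~\ref{l:top}.
\end{IEEEproof}

The theorem applies to LRBs, and to all path-dependent feedback, whenever $\lambda\ge0$ or $K$ is even. The large-$K$ model of \cite{Kaza} is the case $\det Q=0$.

\subsection{Negatively correlated idle arm}
The only LRBs left have $\lambda<0$ and odd $K$.

\begin{theorem}\label{t:odd}
An LRB with $\lambda<0$ and $K$ odd is strictly threshold-indexable if
\begin{equation}\label{e:odd}
\beta|\lambda|\,(1+\beta|\lambda|^K)<1 .
\end{equation}
\end{theorem}
\textit{Sketch of proof:} Under \eqref{e:odd}, $V_S$ is strictly monotone, and convexity then excludes a second crossing. The same inequality gives hypothesis 2) of Lemma~\ref{l:top}. See Appendix~\ref{a:odd}.

Condition \eqref{e:odd} holds for every $K$ when $\beta|\lambda|<(\sqrt5-1)/2$. Hence Theorems~\ref{t:main} and~\ref{t:odd} contain all the parameter ranges quoted above from \cite{Kaza,LWZ}. For any $\beta<1$ and $|\lambda|<1$, the condition holds once $K$ is large, and no approximation of the idle update is needed. It also covers the instance $\lambda=-0.7$, $K=3$, $\beta=0.99$ examined numerically in \cite{Kaza}, where its left side is below $0.93$.

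Some restriction is unavoidable when $\det Q<0$.

\begin{theorem}\label{t:neg}
Fix any $R_0<R_1$. Each of the following classes contains an arm that, for some $\beta\in(0,1)$, is not indexable and has no optimal threshold policy at some subsidy.
\begin{enumerate}
\item Arms with a prescribed idle matrix $Q$, where $\det Q<0$.
\item LRBs with a prescribed odd $K$, with $0<\rho_0<\rho_1<1$ and all $p_{ij}>0$.
\end{enumerate}
\end{theorem}
\textit{Sketch of proof:} Near the stationary belief, suitable arms approximate a controlled random walk whose position is reflected by idling. If the steps are skewed, playing becomes profitable near a mirror image of the threshold. This image moves the wrong way as the subsidy grows. See Appendix~\ref{a:neg}.

Theorems~\ref{t:main} and~\ref{t:neg} together give the following.

\begin{corollary}\label{c:iff}
All arms with idle matrix $Q$ are indexable for all $\beta$ if and only if $\det Q\ge0$. All LRBs with $K$ transitions per session are indexable for all $\beta$ if and only if $K$ is even. Both statements remain true with threshold optimality in place of indexability.
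\end{corollary}
The case $K=1$ also refutes \cite[Conjecture~1]{MMG}.

\section{Whittle index calculation}\label{s:index}
For a measure $\nu$ and a matrix $M$, let $g(M)=(G_\nu(e_0M),G_\nu(e_1M))^T$.

\begin{proposition}\label{p:index}
Let $\det Q\ge0$, $0<\pi<1$, $\theta=\log((1-\pi)/\pi)$ and $\nu=\nu^\theta$. Put
\begin{align*}
d_0&=\int_{(-\infty,\theta]}e^{s/2}(\nu-\cA\nu)(ds),\\
d_1&=\int_{[\theta,\infty)}e^{-s/2}(\nu-\cB\nu)(ds),\\
\alpha&=(I-\beta Q)^{-1}\big(\beta g(Q)+(0,d_1)^T\big),\\
r&=(I-\beta\bar M)\alpha-\beta\sum_zg(M_z)-(d_0,0)^T .
\end{align*}
Then $r_1>r_0$ and
\[
W(\pi)=\frac{r_1R_0-r_0R_1}{r_1-r_0}.
\]
For a fixed arm and belief, keeping $n$ terms of \eqref{e:series} gives $W(\pi)$ with error $O(n^3\beta^n)$.
\end{proposition}
\textit{Sketch of proof:} Evaluate the function built in Lemma~\ref{l:verify} at $e_0$ and $e_1$. The rate comes from Lemma~\ref{l:mass} with a larger discount factor. See Appendix~\ref{a:index}.

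Each term of \eqref{e:series} has finitely many atoms, although their number may grow exponentially with $k$. The formula needs neither a grid of beliefs nor a search over subsidies.

\section{Conclusion}\label{s:end}
For two hidden states, the sign of $\det Q$ determines whether threshold policies and Whittle indices are guaranteed, whatever happens when the arm is played. For lazy restless bandits this becomes a condition on the parity of $K$. We have not located the exact boundary in $(\beta,\lambda)$ for negatively correlated LRBs with odd $K$. That question and the average-reward criterion are left for future work.

\appendices

\section{Proof of Lemma~\ref{l:basic}}\label{a:basic}
1) As usual \cite{SS}, a policy that maps signal histories to actions has a linear value $u\alpha$, with $\|\alpha\|_\infty\le\|r\|_\infty/(1-\beta)$. The function $V$ is the supremum of these values, and idling forever gives $0$. Value iteration converges locally uniformly in all the arguments, which gives continuity.

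2) For $r=\pm(1,1)^T$ we have $D=\pm1$ at every belief. Since $D$ is continuous and positively homogeneous in $r$, the claim follows.

3) Suppose that one action is optimal at both $e_0$ and $e_1$. Let $(r',N)$ be $(r,\bar M)$ or $(0,Q)$ accordingly, and put $v=(V(e_0),V(e_1))^T$. Convexity gives $V(u)\le uv$, so $v\le r'+\beta Nv$. Hence $V(u)\le u(I-\beta N)^{-1}r'$, which is the value of always using that action. So $V$ is linear, and so are $V_S$ and $V_{NS}$. As their maximum is linear, $D$ cannot take both signs. \hfill$\square$

\section{Proof of Lemma~\ref{l:pull}}\label{a:pull}
Write $M=(m_{ij})$ and $n_s=(-e^{s/2},e^{-s/2})^T$. Up to a linear function, $k_s(u)=\frac12|un_s|$. Thus $k_s(uM)$ is linear on $\R_+^2$ unless the entries of $Mn_s$ have strictly opposite signs. This never happens for singular $M$, whose rows are nonnegative multiples of one vector.

For nonsingular $M$,
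\[
\gamma_M'(t)=\frac{m_{11}e^t}{m_{01}+m_{11}e^t}-\frac{m_{10}e^t}{m_{00}+m_{10}e^t}
\]
lies in $[-1,1]$ and has the sign of $\det M$. The entries of $Mn_s$ have opposite signs exactly when $u(t)Mn_s=0$ for some $t$, that is, when $s=\gamma_M(t)$. In that case
\begin{equation}\label{e:normal}
Mn_s=\pm\,\omega_M(s)\,n_t
\end{equation}
with $\omega_M(s)>0$. Multiplying the two entries gives
\begin{align*}
\omega_M(s)^2={}&m_{00}m_{11}+m_{01}m_{10}\\
&-m_{00}m_{10}e^s-m_{01}m_{11}e^{-s}\le c(M)^2 .
\end{align*}
Since $k_t(e_i)=0$, we obtain
\[
k_s(uM)=\omega_M(s)k_t(u)+\sum_iu_i\,k_s(e_iM),
\]
where the first term is absent in the linear case. The coefficients $k_s(e_iM)$ are bounded in $s$. Integration against $\nu$ completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{l:mass}}\label{a:mass}
We write $\gamma y$ for $\gamma(y)$. By \eqref{e:dom}, $\nu(\theta,\infty)\le\beta\|\nu\|$. So it suffices to show that $\nu(-\infty,\theta]\le\sigma(1-\beta)^{-2}$.

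\emph{Case I: $\mu=0$, or $\mu>0$ and $\gamma\theta\le\theta$.} Either $\cB=0$, or $\gamma$ maps $(-\infty,\theta)$ into itself. Hence $\nu(-\infty,\theta)\le\beta\nu(-\infty,\theta)$, and
\begin{equation}\label{e:empty}
\nu(-\infty,\theta)=0 .
\end{equation}
Also $\nu\{\theta\}\le\sigma$.

\emph{Case II: $\mu>0$ and $w_\theta:=\gamma\theta-\theta>0$.} Here $\gamma$ is increasing and $\gamma y-y$ is nonincreasing. For $y\le\theta$ put $h(y)=\nu[y,\gamma y)$. If $y<y'\le\theta$, then $\nu[y,y')\le\beta\nu[\gamma y,\gamma y')$, and so
\begin{equation}\label{e:h}
h(y')-h(y)=\nu[\gamma y,\gamma y')-\nu[y,y')\ge0 .
\end{equation}
Call an interval \emph{short} if any two of its points are at distance less than $w_\theta$. The interval $[\theta,\gamma\theta)$ is short, and each $\gamma_z$ maps short intervals to short intervals. Let $m$ be the supremum of $\nu(J)$ over short $J$. By \eqref{e:dom}, $\cA\nu(J)\le\beta m$ for every short $J$.

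A short interval $[y,y']$ with $y\le\theta$ lies in $[y,\gamma y)$, so its mass is at most $h(\theta)$ by \eqref{e:h}. If $y>\theta$, its mass is at most $\cA\nu[y,y']\le\beta m$. Compact intervals suffice to compute $m$, so $m\le\max\{h(\theta),\beta m\}$. Thus $m=h(\theta)$, and
\begin{equation}\label{e:short}
\nu(J)\le h(\theta),\quad\cA\nu(J)\le\beta h(\theta)\quad\text{for short }J .
\end{equation}
Now $m=\nu\{\theta\}+\nu(\theta,\gamma\theta)\le\sigma+\beta m$. Also $\nu(-\infty,\theta)\le\beta(\nu(-\infty,\theta)+m)$. Therefore $\nu(-\infty,\theta]\le m/(1-\beta)\le\sigma(1-\beta)^{-2}$.

The partial sums of \eqref{e:series} satisfy the hypothesis with $\sigma=1$, which bounds $\|\nu^\theta\|$. If $\nu=L_\theta\nu$, then $|\nu|$ satisfies it with $\sigma=0$, so $\nu=0$. \hfill$\square$

\section{Proof of Lemma~\ref{l:psi}}\label{a:psi}
The functional $\Psi=\Psi_{w,c}$ is convex and nondecreasing, and $0\le\Psi(\nu)\le w\|\nu\|$. By \eqref{e:dom}, it suffices to prove $\Psi(\zeta)\le\Psi(\nu)$ for the measure $\zeta(J)=\nu(\gamma_zJ)$.

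Let $T:(0,\|\zeta\|)\to\R$ be a monotone map that carries Lebesgue measure to $\zeta$, such as the quantile function. The set $I_y=T^{-1}[y,y+w)$ is an interval of length $\zeta[y,y+w)$. Hence $(\zeta[y,y+w)-c)^+$ is the measure of $\{v:v\in I_y,\ v+c\in I_y\}$. Fubini's theorem gives
\[
\Psi(\zeta)=\int_0^{(\|\zeta\|-c)^+}\big(w-|T(v+c)-T(v)|\big)^+dv .
\]
The same identity holds for any finite measure and any such $T$, increasing or decreasing. The map $\gamma_z\circ T$ is monotone and carries Lebesgue measure to the restriction $\nu'$ of $\nu$ to $\gamma_z(\R)$. Since $\gamma_z$ is $1$-Lipschitz, $\Psi(\zeta)\le\Psi(\nu')\le\Psi(\nu)$. \hfill$\square$

\section{Proof of Lemma~\ref{l:verify}}\label{a:verify}
Let $\nu=\nu^\theta$, so that $\nu=\delta_\theta+L_\theta\nu$ and $\nu\{\theta\}=1$. We keep the two cases and the notation of Appendix~\ref{a:mass}.

\subsection{The candidate}
For $\alpha,r\in\R^2$ put $F(u)=u\alpha+G_\nu(u)$ and
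\begin{align*}
E_{NS}(u)&=F(u)-\beta F(uQ),\\
E_S(u)&=F(u)-ur-\beta\sum_zF(uM_z).
\end{align*}
The curvature $\nu-\cB\nu$ of $E_{NS}$ vanishes on $(-\infty,\theta)$, so $E_{NS}$ is linear there. As $I-\beta Q$ is invertible, we can choose $\alpha$ so that $E_{NS}(u(t))=0$ for $t\le\theta$. The curvature $\kappa=\nu-\cA\nu$ of $E_S$ vanishes on $(\theta,\infty)$. We choose $r$ so that $E_S(u(t))=0$ for $t\ge\theta$. We now show that each of the two functions is positive on the other side of $\theta$.

\subsection{To the right of the threshold}
Solving \eqref{e:ode} gives, for $t>\theta$,
\begin{align}
E_{NS}(u(t))&=\int_{[\theta,t)}2\sinh\frac{t-s}2\,(\nu-\cB\nu)(ds)\label{e:right}\\
&=\int_\theta^t\cosh\frac{t-y}2\;(\nu-\cB\nu)[\theta,y)\,dy .\nonumber
\end{align}
Since $\nu[\theta,y)\ge1$, it suffices to show that $\cB\nu[\theta,y)\le\beta\nu[\theta,y)$. This is trivial if $\mu=0$. For $\mu>0$ it follows from
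\[
\nu[\gamma\theta,\gamma y)\le\nu[\theta,y),\qquad y>\theta,
\]
which we now check. In Case I we have $\gamma y\le y$, and \eqref{e:empty} applies. In Case II with $\gamma y\le y$, the first interval lies in the second. In Case II with $\gamma y>y$, the interval $[y,\gamma y)$ is short, and \eqref{e:short} gives
\[
\nu[\gamma\theta,\gamma y)-\nu[\theta,y)=\nu[y,\gamma y)-h(\theta)\le0 .
\]

\subsection{To the left of the threshold}
Put $\phi(t)=E_S(u(t))$. For $t<\theta$,
\begin{align}
\phi(t)&=\int_{(t,\theta]}2\sinh\frac{s-t}2\,\kappa(ds)\label{e:left}\\
&=\int_t^\theta\cosh\frac{y-t}2\;\kappa[y,\theta]\,dy .\nonumber
\end{align}
In Case I, \eqref{e:empty} gives $\kappa[y,\theta]=\kappa[y,\infty)\ge(1-\beta)\|\nu\|>0$. So $\phi(t)>0$.

In Case II fix $x<\theta$, and take $w=\gamma x-x$ and $c=h(x)$. For $y\le x$ we have $y+w\le\gamma y$, and for $x\le y\le\theta$ we have $y+w\ge\gamma y$. By \eqref{e:h},
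\begin{align*}
\nu[y,y+w)&\le h(y)\le c &&(y\le x),\\
\nu[y,y+w)&\ge h(y)\ge c &&(x\le y\le\theta).
\end{align*}
For $y>\theta$, the measures $\nu$ and $\cA\nu$ give $[y,y+w)$ the same mass. Lemma~\ref{l:psi} therefore yields
\[
0\le\Psi_{w,c}(\nu)-\Psi_{w,c}(\cA\nu)\le\int_x^\theta\kappa[y,y+w)\,dy .
\]
Since $\kappa$ is carried by $(-\infty,\theta]$, the last integral equals $\int\psi_x\,d\kappa$, where $\psi_x(s)=\min\{(s-x)^+,w\}$. Now $\kappa=\phi''-\phi/4$ and $\psi_x''=\delta_x-\delta_{\gamma x}$. We integrate by parts twice. There are no boundary terms, because $\psi_x$ vanishes to the left of $x$ and $\phi$ to the right of $\theta$. The result is
\begin{equation}\label{e:volt}
\phi(x)\ge\phi(\gamma x)+\frac14\int_x^\theta\psi_x(s)\phi(s)\,ds,\qquad x<\theta .
\end{equation}

Let $\ell=\min\{1,w_\theta\}$. Suppose that $\phi\ge0$ on $[x_0,\infty)$ for some $x_0\le\theta$, as is the case for $x_0=\theta$. Let $N$ be the maximum of the negative part of $\phi$ on $[x_0-\ell,x_0]$. For $x$ in this interval we have $\gamma x\ge x_0$, and \eqref{e:volt} gives $\phi(x)\ge-N/8$. Hence $N=0$. By induction, $\phi\ge0$ on $\R$.

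If $\phi(x)=0$ for some $x<\theta$, then \eqref{e:volt} forces $\phi=0$ on $[x,\infty)$. So $\kappa=0$ on $(x,\infty)$, and \eqref{e:short} gives $h(\theta)=\cA\nu[\theta,\gamma\theta)\le\beta h(\theta)$. This contradicts $h(\theta)\ge1$. Thus $\phi>0$ on $(-\infty,\theta)$.

\subsection{Recovering the subsidy}
We have shown that $\min\{E_S,E_{NS}\}=0$, and this extends to the axes by continuity. So $F$ is the solution of \eqref{e:dp} with reward $r$, and $D=E_{NS}-E_S$ has the sign of $t-\theta$.

It remains to check that $r_0<r_1$. Let $v_i=F(e_i)$. Since $F$ is nonnegative, convex and not linear, its maximum over beliefs is $\max_iv_i>0$. Idling is optimal at $e_0$, so $v_0\le\beta\max_iv_i$, and the maximum is $v_1$. Playing is optimal at $e_1$, so $v_1\le r_1+\beta v_1$. Thus $F\le r_1/(1-\beta)$ at all beliefs. If $r_0\ge r_1$, always playing would earn at least this amount, and $F$ would be linear. Hence $r_0<r_1$, and $r$ is a positive multiple of $r(\eta)$ for
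\begin{equation}\label{e:eta}
\eta=\frac{r_1R_0-r_0R_1}{r_1-r_0}.
\end{equation}
Scaling $r$ by a positive number does not change the sign of $D$. \hfill$\square$

\section{Proof of Lemma~\ref{l:top}}\label{a:top}
Suppose that $\theta$ is a weak threshold for two subsidies $\eta\ne\tilde\eta$, with value functions $V$ and $\tilde V$. Choose $(c,\tilde c)\ne(0,0)$ so that the curvature of $F=cV+\tilde c\tilde V$ has no atom at $\theta$. By \eqref{e:fix} and hypothesis 2), this curvature is zero, so $F(u)=u\alpha$. The idle equation for $t\le\theta$ gives $(I-\beta Q)\alpha=0$, hence $F=0$. The play equation for $t\ge\theta$ then gives $c\,r(\eta)+\tilde c\,r(\tilde\eta)=0$. This is impossible, because these two vectors have determinant $(\tilde\eta-\eta)(R_1-R_0)\ne0$.

So each $\theta$ is a weak threshold for exactly one subsidy $\hat W(\theta)$, and for this subsidy it is strict. The function $\hat W$ is bounded by Lemma~\ref{l:basic}, and its graph is closed because $D$ is continuous. Hence it is continuous. Strictness makes it injective, so it is strictly monotone. Let $\eta_\pm$ be its limits at $\pm\infty$.

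At $\eta_+$, continuity gives $D\le0$ everywhere and $D(e_1)=0$. So $V=0$, $D(u)=ur$ and $\eta_+=R_1$. For every $\eta\ge R_1$ we have $V=0$ and $D(u)=ur(\eta)$. This is negative at all beliefs, except at $e_1$ when $\eta=R_1$. Therefore $\hat W<R_1$, and $\hat W$ is increasing.

At $\eta_-$ we have $D\ge0$ everywhere and $D(e_0)=0$. So always playing is optimal, and
\[
D(u)=u(I-\beta Q)(I-\beta\bar M)^{-1}r(\eta_-).
\]
This linear function is not zero, so it is positive at all beliefs other than $e_0$. Lowering the subsidy from $\eta_-$ by $c>0$ adds $c/(1-\beta)$ to $V$ and $c$ to $D$ at every belief.

Each $\eta\in(\eta_-,\eta_+)$ has the strict threshold $\hat W^{-1}(\eta)$, and $D(e_0)<0<D(e_1)$ by Lemma~\ref{l:basic}. Hence $W(\pi)=\hat W(\log((1-\pi)/\pi))$, with $W(0)=\eta_+$ and $W(1)=\eta_-$, has the required properties. \hfill$\square$

\section{Proof of Theorem~\ref{t:odd}}\label{a:odd}
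Put $a=\beta|\lambda|$, $b=\beta|\lambda|^K$ and $S=1/(1-ab)$. Condition \eqref{e:odd} says that $aS<1$. Scale the rewards so that $R_1-R_0=1$, and take slopes with respect to $x=1-\pi$. We check the two hypotheses of Lemma~\ref{l:top}.

1) Suppose that a convex value iterate $V_n$ has slopes in $[-bS,S]$, as $V_0=0$ does. Then $U(u)=\beta V_n(uP)$ has slopes in $[-aS,abS]$. The function $\sum_zU(u\Lambda_z)$ is convex, is at least $U$, and equals $U$ at $e_0$ and $e_1$. So its slopes lie in the same interval. The next play value thus has slopes in $[1-aS,S]$, and the next idle value has slopes in $[-bS,b^2S]$. The bound on $V_n$ propagates, and in the limit $V_S$ is strictly increasing in $x$.

Let $T$ be the idle update of $x$. It is affine, with slope in $[-1,0)$. Suppose that $x<x'$ and $D(x)\ge0\ge D(x')$. Then
\[
\beta V(Tx')=V(x')\ge V_S(x')>V_S(x)\ge\beta V(Tx)\ge0 .
\]
As $Tx'<Tx$, we get $V(Tx')>V(Tx)\ge V_S(Tx)>V_S(Tx')$. So $V(Tx')=\beta V(T^2x')$, and
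\[
V(T^2x')>V(Tx')>V(x').
\]
But $T^2x'$ lies between $x'$ and $Tx'$, which contradicts convexity. Hence $D(x)\ge0$ implies $D(x')>0$ for all $x'>x$. By Lemma~\ref{l:basic}, each interior belief is a zero of $D$ for some subsidy. It is then a strict threshold.

2) Let $\nu=L_\theta\nu$, and suppose that the measure $\zeta(ds)=\|n_s\|_1|\nu|(ds)$ is finite. Here $\|n_s\|_1=2\cosh(s/2)$. By \eqref{e:normal}, $M^\#$ multiplies the weighted mass at $s$ by $\|Mn_s\|_1/\|n_s\|_1$ if $Mn_s$ has entries of opposite signs, and by zero otherwise.

A stochastic matrix multiplies the difference of the two entries of a column vector by its determinant. So the factor for $Q$ is at most $|\lambda|^K$. The entries of $\Lambda_zPn_s$ have opposite signs only if those of $Pn_s$ do, and then $\sum_z\|\Lambda_zPn_s\|_1=|\lambda|\,\|n_s\|_1$. Therefore
\[
\zeta(\theta,\infty)\le a\|\zeta\|,\qquad\zeta\{\theta\}=0,
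\]
and $\zeta(J)\le b\,\zeta(\gamma J)$ for $J\subset(-\infty,\theta)$.

The set $N=\{t<\theta:\gamma t<\theta\}$ satisfies $\gamma N\subset N$, since $\gamma^2t$ lies between $t$ and $\gamma t$. Hence $\zeta(N)=0$, and $\zeta(-\infty,\theta)\le b\,\zeta(\theta,\infty)$. It follows that $\zeta(\theta,\infty)\le a(1+b)\zeta(\theta,\infty)$, so $\zeta=0$. \hfill$\square$

\section{Proof of Theorem~\ref{t:neg}}\label{a:neg}
\subsection{Reduction to a random walk}
Let $\xi$ be a random variable with finite support, mean zero and variance $\tau^2>0$. Let $\iota\in\{1,-1\}$ and $-1\le\mu<0$. Consider the control problem on $\R$ given by
\begin{equation}\label{e:walk}
\begin{aligned}
V_S(y)&=y-\eta+\beta\,\E V(\iota(y+\xi)),\\
V_{NS}(y)&=\beta V(\mu y),\qquad V=\max\{V_S,V_{NS}\}.
\end{aligned}
\end{equation}
Its optimal value $V$ is the limit of value iteration from zero. It is a supremum of affine functions of $y$ whose slopes are at most $1/(1-\beta)$ in absolute value. It is also nonnegative, and continuous and nonincreasing in $\eta$. We shall find $\beta$, points $y_*<y^*$ and subsidies $\eta_1<\eta_2$ such that
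\begin{equation}\label{e:wit}
D(y_*,\eta_1)<0<D(y_*,\eta_2),\qquad D(y^*,\eta_2)<0 .
\end{equation}
The first two inequalities violate indexability. The last two violate threshold optimality.

To transfer \eqref{e:wit} to an arm, write $x=1-\pi=x_0+\varepsilon y$, where $x_0\in(0,1)$ is the fixed point of the idle update. Idling then maps $y$ to $\mu y$. Take $R_0=-x_0/\varepsilon$ and $R_1=(1-x_0)/\varepsilon$, so that the expected reward is $y$. We use two families of arms.

(a) Given $Q$, let $M_z=\Pr(\xi=z)P_z$, where $P_z$ is the stochastic matrix that maps $x$ to $(1-\sqrt\varepsilon)x+\sqrt\varepsilon(x_0+\sqrt\varepsilon z)$. It exists for small $\varepsilon$. A play maps $y$ to $(1-\sqrt\varepsilon)y+\xi$. The limit is \eqref{e:walk} with $\iota=1$.

(b) Take the LRB with $p_{01}=p_{10}=1$, $K$ odd, $\rho_0=(2-4\varepsilon)/3$ and $\rho_1=(2+4\varepsilon)/3$. Then $x_0=1/2$. Let $\rho(x)=(1-x)\rho_0+x\rho_1$. Before the transition, an ACK changes $y$ by $8x(1-x)/(3\rho(x))$ and a NACK changes it by $-8x(1-x)/(3-3\rho(x))$. The limit is \eqref{e:walk} with
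\begin{equation}\label{e:binary}
\iota=\mu=-1,\quad\Pr(\xi=1)=\tfrac23,\quad\Pr(\xi=-2)=\tfrac13 .
\end{equation}

In both families, the updates and signal probabilities converge locally uniformly in $y$ as $\varepsilon\to0$. By induction, so do the finite-horizon values. One step increases $|y|$ by at most a constant independent of $\varepsilon$, so for fixed $\beta$ the discounted tails are uniformly small. Hence \eqref{e:wit} holds for the arm when $\varepsilon$ is small.

A common increasing affine change of rewards and subsidies then gives any prescribed $R_0<R_1$. By Lemma~\ref{l:basic}, in (b) we may also perturb $P$ to have positive entries. Before this perturbation, (b) covers the only $Q$ with $\det Q=-1$. So it remains to prove \eqref{e:wit} for $\iota=1$ and $-1<\mu<0$ with a suitable $\xi$, and for \eqref{e:binary}.

\subsection{Two estimates}
Put $\Delta=\tau/\sqrt{1-\beta}$. We claim that if $\ell=\eta-\Delta\ge0$, then
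\begin{equation}\label{e:upper}
V(y)\le(|y|-\ell)^+/(1-\beta).
\end{equation}
Let $d=(|y|-\ell)^+$ and $U(y)=\Delta d^2/(2\tau^2)$. Then $U(\mu y)\le U(y)$, and Taylor's formula gives $\E U(\iota(y+\xi))\le U(y)+\Delta/2$. Also
\[
y-\eta+\frac\Delta2\le d-\frac\Delta2\le\frac{d^2}{2\Delta}=(1-\beta)U(y).
\]
So value iteration stays below $U$, and $V=0$ on $[-\ell,\ell]$. The bound on the slopes gives \eqref{e:upper}.

Next let $v$ be the value of the stopping problem
\[
v(s)=\max\{0,\ s+\beta\,\E v(s+\xi)\}.
\]
It is convex and nondecreasing, and $v(s)\ge s^+/(1-\beta)$. For $\iota=1$ we have $V(y)\ge v(y-\eta)$, so \eqref{e:upper} with $\ell=0$ gives $v(-\Delta)=0$. Thus $v$ vanishes exactly on an interval $(-\infty,-\delta]$, with $0\le\delta\le\Delta$.

Let $X_N$ be the sum of the first $N=\lfloor1/(1-\beta)\rfloor$ steps. Start at $-\delta$, play $N$ times, and then continue forever if $X_N>0$ and stop otherwise. This earns at least $(\beta^N\E X_N^+-\delta)/(1-\beta)$, so $\delta\ge\beta^N\E X_N^+$. By the central limit theorem, this bound is asymptotic to $\Delta/(e\sqrt{2\pi})$. Hence, for fixed $\xi$ and $\beta$ near $1$,
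\begin{equation}\label{e:delta}
\Delta/7\le\delta\le\Delta .
\end{equation}

\subsection{The case $\iota=1$, $-1<\mu<0$}
Put $m=|\mu|$ and $C=1/(m(1-m))\ge4$. For an integer $J$ to be chosen, let
\[
\Pr(\xi=-4^j)=c\,8^{-j}\ \ (1\le j\le J),\quad\Pr(\xi=1)=c\sum_{j=1}^J2^{-j},
\]
where $c$ is the normalizing constant. The mean is zero.

\emph{Step 1: choice of $J$.} The numbers $v_n=v(n-\delta)/\delta$ vanish for integers $n\le0$, and satisfy $v_n=n/\delta-1+\beta\E v_{n+\xi}$ for $n\ge0$. Since $\xi\le1$, this determines them recursively. As $\beta\to1$ we have $\delta\to\infty$, so they converge to a convex sequence $f_n$, with $f_n=0$ for $n\le0$ and $\E f_{n+\xi}=f_n+1$ for $n\ge0$. Summing the last equation over $0\le n<N$ gives
\begin{align*}
N&=\sum_jc\,8^{-j}\sum_{i=1}^{4^j}(f_N-f_{N-i})\\
&\le c\,(f_N-f_{N-1})\sum_j2^{-j}\min\{4^j,N\}\\
&\le4c\sqrt N\,(f_N-f_{N-1}).
\end{align*}
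Thus $f_N\ge N^{3/2}/(6c)$, and
\[
\liminf_{\beta\to1}\frac{\E v(\mu\xi-\delta)}\delta\ge\frac16\sum_{j=1}^J8^{-j}\lfloor m4^j\rfloor^{3/2}.
\]
The summands tend to $m^{3/2}>0$. By \eqref{e:delta}, we can fix $J$ so that, for all $\beta$ near $1$,
\begin{equation}\label{e:gain}
\beta^2\,\E v(\mu\xi-\delta)>(2C+3)\Delta .
\end{equation}

\emph{Step 2: the subsidy $\eta_1=0$.} The function $\Gamma(y)=\E V(y+\xi)-V(y)$ is nonnegative, and $\int_\R\Gamma=\frac{\tau^2}2V''(\R)\le\Delta^2$. So some $y_*\in[-(C+1)\Delta,-C\Delta]$ has $\Gamma(y_*)\le\Delta$. Then $V_S(y_*)-V(y_*)\le y_*+\Gamma(y_*)<0$. Hence $D(y_*,\eta_1)<0$.

\emph{Step 3: the subsidy $\eta_2=\delta+\mu y_*$.} We have $\eta_2\ge\Delta/(1-m)$, so $\ell=\eta_2-\Delta\ge m\eta_2$. For $\beta$ near $1$ this exceeds $4^J$. By \eqref{e:upper}, $D(0,\eta_2)=-\eta_2<0$. We take $y^*=0$.

For $y\ge0$, \eqref{e:upper} also gives
\[
V_{NS}(y)\le\frac{(my-\ell)^+}{1-\beta}\le\frac{(y-\eta_2)^+}{1-\beta}\le v(y-\eta_2).
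\]
Let $Z\ge0$ be the supremum of $V(y)-v(y-\eta_2)$ over $y\ge-\ell$. It is finite by \eqref{e:upper}. On $[-\ell,0]$ we have $V=0$, and for $y\ge0$ we have $V_S(y)\le v(y-\eta_2)+\beta Z$. So $Z\le\beta Z$, and $Z=0$. In particular $V_{NS}(y_*)=\beta V(\mu y_*)=\beta v(-\delta)=0$.

Finally, $V(y)\ge\beta V(\mu y)\ge\beta v(\mu y-\eta_2)$ for all $y$, and $|y_*|+\eta_2\le(2C+3)\Delta$. By \eqref{e:gain},
\[
D(y_*,\eta_2)\ge y_*-\eta_2+\beta^2\,\E v(\mu\xi-\delta)>0 .
\]

\subsection{The case \eqref{e:binary}}
Here $\Delta^2=2/(1-\beta)$, and $V(y)\ge\beta V(-y)$ for all $y$. So the zero set of $V$ is symmetric and convex. The coefficient of the initial position changes sign at every step, so the slopes of $V$ lie in $[-\beta/(1-\beta^2),\,1/(1-\beta^2)]$.

Let $\eta(y)$ be the least subsidy at which $V(y)=0$. It exists by \eqref{e:upper}, and $\eta(y)\ge\eta_1:=\eta(0)$. Playing only in alternate sessions reproduces the stopping problem with discount factor $\beta^2$. So \eqref{e:delta} gives $\eta_1\ge\Delta/10$ for $\beta$ near $1$.

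\emph{Step 1: the subsidy $\eta_1$.} Since $V(0)=0$,
\[
\Omega(y):=V(y)-V(-y)\le(1-\beta)V(y)\le|y|/(1+\beta).
\]
Put $H=V-V_S\ge0$ and $\chi(y)=V(y+1)-2V(y)+V(y-1)\ge0$. For $y\ge2$ we have $\E|y+\xi|=y$, and so
\begin{align*}
H(-y)-H(y)={}&2y-\Omega(y)-\beta\,\E\Omega(y+\xi)\\
&+\beta\,\E\,[V(y+\xi)-V(y-\xi)]\\
\ge{}&y-\tfrac\beta3\,[\chi(y+1)-\chi(y-1)].
\end{align*}
The bound on the slopes gives $\sum_{n\in\mathbb Z}\chi(n)\le\Delta^2/2$. Let $Y=\lceil\Delta^{3/4}\rceil$. Some integer $N\in[Y,2Y]$ then has $\chi(N)+\chi(N+1)\le\Delta^2/Y$. Therefore
\[
\sum_{y=2}^N[H(-y)-H(y)]\ge\frac{N(N+1)}2-1-\frac{\Delta^2}{3Y}>0
\]
for $\beta$ near $1$. So there is $y^*\in[2,2Y]$ with $H(-y^*)>0$. Put $y_*=-y^*$. Then $D(y_*,\eta_1)<0$.

\emph{Step 2: the subsidy $\bar\eta=\eta(y^*)$.} We claim that $V_S(y^*,\bar\eta)<0$ for $\beta$ near $1$. Otherwise $V_S(y^*,\bar\eta)=0$ along a sequence $\beta\to1$. Put $f_n=V(y^*+n)/\bar\eta$. Then $f_n=0$ for $-2\le n\le0$. The inequality $V\ge V_S$ at $y^*+n$ gives $\frac23\beta^2f_{n+1}\le f_n+1$ for $n\ge0$. So we may pass to a subsequence along which each $f_n$ converges, and we use the same names for the limits.

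We have $y^*/\bar\eta\to0$ and $\beta V(y)\le V(-y)\le V(y)/\beta$. Hence, for $n\ge0$,
\begin{align*}
V_S(y^*+n)/\bar\eta&\to a_n:=-1+\tfrac23f_{n+1}+\tfrac13f_{n-2},\\
V_S(-y^*-n)/\bar\eta&\to b_n:=-1+\tfrac23f_{n-1}+\tfrac13f_{n+2}.
\end{align*}
If the larger of $V(y)$ and $V(-y)$ is positive, it is attained by playing. Thus $f_n=\max\{0,a_n,b_n\}$.

Now $a_0=0$ gives $f_1=3/2$, and $b_0\le0$ gives $f_2\le3$. So $a_1\le1$, which forces $b_1=3/2$ and $f_3=15/2$. But then $f_2\ge a_2=4$. This contradiction proves the claim.

\emph{Step 3: the subsidy $\eta_2$.} For $\eta$ slightly below $\bar\eta$ we have $V(y^*)>0>V_S(y^*)$. So $D(y^*,\eta)<0$ and $V(y^*)=\beta V(y_*)$. It follows that $V_{NS}(y_*)=\beta^2V(y_*)<V(y_*)$, that is, $D(y_*,\eta)>0$. By continuity $D(y_*,\bar\eta)\ge0$, so $\bar\eta>\eta_1$ by Step 1. Any $\eta_2\in(\eta_1,\bar\eta)$ close enough to $\bar\eta$ gives \eqref{e:wit}. \hfill$\square$

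\section{Proof of Proposition~\ref{p:index}}\label{a:index}
We use the objects of Appendix~\ref{a:verify}. Multiply \eqref{e:right} by $e^{-t/2}$ and let $t\to\infty$ to get $E_{NS}(e_1)=d_1$. In the same way, \eqref{e:left} gives $E_S(e_0)=d_0$. Also $E_{NS}(e_0)=E_S(e_1)=0$ and $F(e_i)=\alpha_i$. Substituting these values into the definitions of $E_{NS}$ and $E_S$ gives the stated $\alpha$ and $r$. The formula for $W$ is \eqref{e:eta}.

The operator $L_\theta$ is proportional to the discount factor. Lemma~\ref{l:mass}, applied with any $\beta'\in(\beta,1)$, therefore gives
\[
\sum_{k\ge n}\|L_\theta^k\delta_\theta\|\le(\beta/\beta')^n(1-\beta')^{-3}.
\]
For large $n$ take $\beta'=n/(n+3)$. The bound is then at most $(n+3)^3\beta^n$. For fixed $\theta$, the vector $r$ is a bounded linear function of $\nu$, and $r_1-r_0>0$ at $\nu^\theta$. The error estimate follows. \hfill$\square$

\end{document}
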